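# A Short Convergence Proof for Stress Majorization with Orthogonal Ordering Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwyer, Koren and Marriott solve the quadratic programs of order-constrained stress majorization by gradient projection with an exact line search. We give a short, self-contained proof that, from any feasible start, their solver converges to an optimal solution. The projection is verified by a sign argument, and convergence follows from two comparisons. For the Laplacian objectives with positive weights that define their problem, the proof also gives a linear rate. A separate argument proves convergence for any positive semi-definite matrix whose range contains the linear term, and an example shows that the range condition cannot simply be dropped.

**Keywords:** graph layout, gradient projection, ordering constraints, isotonic regression

## 1 Introduction

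Stress majorization [7] draws a graph by minimizing a sequence of quadratic functions. If the nodes must respect a prescribed order along an axis, each minimization becomes a problem of *Quadratic Programming with Orthogonal Constraints* (QPOC). Dwyer, Koren and Marriott [6] designed the algorithm *solve_QPOC* for this problem, and their main theorem states that it converges to an optimal solution.

Their proof first characterizes the sets of nodes merged by the projection procedure and expresses the merged positions in terms of the input. It then introduces a variable for each level boundary and constructs Lagrange multipliers, distinguishing cases according to how the merged sets are nested. The details of this step are left to a technical report. Finally, it adapts a general theorem on limit points of gradient projection [3, Proposition 2.3.1].

In this paper we replace these steps by two observations. First, each stage of the projection moves lower nodes down and upper nodes up, and the nodes that it moves stay tied from then on. This gives the nearest-point property directly. Second, if we compare the line search with one trial step and the projection with one trial point, the variable step size cancels and the error contracts by a fixed factor. The proof uses no multipliers, auxiliary variables, limit points or external convergence theorem.

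## 2 Background

Projection onto ordering constraints is known in statistics as *isotonic regression*. For a total order it is computed by pooling adjacent violators [1], a method usually justified through greatest convex minorants [2] or active sets [4]. Kruskal [10] treated levels containing several nodes by first sorting within each level, and de Leeuw [5] proved this reduction correct. One could therefore verify the projection of [6] by recognizing it as a pooling algorithm and combining these results. However, this requires both the reduction and a correctness proof for pooling. Our argument needs neither. The inequality that it verifies is the classical characterization of a projection, and the persistence of ties is a familiar feature of pooling. Our simplification is to check the inequality separately for the displacement made by each stage.

The ingredients of our convergence proof are also known. Comparison with a point on the segment towards an optimum is used by Nesterov [11], and Karimi et al. [9] give a closely related short analysis for a constant step size. Sato [12] uses the same kind of trial point as we do, with a variable step size. We pair this point with a trial step for the line search, chosen so that the step size of [6] drops out. The extension in Section 5 adapts the quasi-Fejér argument that Iusem [8] gave for Armijo searches. None of these results is assumed in our proofs.

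## 3 Problem formulation

There are $n\ge2$ nodes, and node $i$ has a level $lev[i]\in\{1,\dots,m\}$. Empty levels can be discarded, so we assume there are none. The QPOC problem is to minimize

$$f(x)=x^TAx+b^Tx \quad\text{over}\quad C=\{x\in\mathbb R^n : lev[i]<lev[j]\Rightarrow x_i\le x_j\}.$$

As in [6, Section 3], $A$ is the Laplacian of the weights $w_{ij}=d_{ij}^{-2}>0$, where $d_{ij}$ is the ideal distance between $i$ and $j$. That is,

$$v^TAv=\sum_{i<j}w_{ij}(v_i-v_j)^2 .$$

The linear term is $b=-2A^ZZ^{(a)}$, where $Z^{(a)}$ is one axis of the previous layout and $A^Z$ is a symmetric matrix with zero row sums.

Call a vector *balanced* if its entries sum to zero. All we need to know about $b$ is that it is balanced. The kernel of $A$ consists of the constant vectors, so if $\mu$ and $L$ are its smallest and largest positive eigenvalues, then

$$\mu\|v\|^2\le v^TAv\le L\|v\|^2\qquad\text{for all balanced } v. \tag{1}$$

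The gradient $g=2Ax+b$ is always balanced, and for every $v$,

$$f(x+v)=f(x)+g^Tv+v^TAv. \tag{2}$$

## 4 Algorithm

The algorithm *solve_QPOC* starts from a feasible point $x^0$. One iteration takes $x$ to $x^+=x+\alpha d$, where

$$s=\frac{g^Tg}{g^TAg},\qquad d=\mathit{project}(x-sg)-x,\qquad \alpha\in\arg\min_{\alpha'\in[0,1]}f(x+\alpha' d). \tag{3}$$

If $g=0$, then $x$ is already optimal and is left unchanged. We write $x^0,x^1,\dots$ for the iterates obtained when the stopping test is omitted.

The line search in (3) is the one defined in the text of [6] and used in its proof. The closed formula for $\alpha$ in Figure 1 of that paper is misprinted, as it would always give $\alpha=1$. We also follow the text for the sorting order in *project*, which is restated below. We call $\{i,\dots,j\}$ the *window* of a stage.

```
procedure project(z)
  renumber the nodes by level, and within each level by increasing z
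  x ← z
  for k = 1, ..., m−1 do                              % stage k
    let B = {1,...,p} be levels 1,...,k and T = {p+1,...,r} be level k+1
    if x[p] > x[p+1] then
      i ← p, j ← p+1
      repeat
        t ← mean of x[i], ..., x[j]
        if j < r and x[j+1] < t then j ← j+1
        if i > 1 and x[i−1] > t then i ← i−1
      until neither i nor j has changed
      set x[i], ..., x[j] to t
  return x in the original numbering
```

**Fig. 1.** The projection procedure of [6], with the indices simplified.

**Lemma 1.** *The point $\bar z=\mathit{project}(z)$ is feasible, $z-\bar z$ is balanced, and*

$$(z-\bar z)^T(y-\bar z)\le0\qquad\text{for all } y\in C. \tag{4}$$

*In particular, no point of $C$ is closer to $z$ than $\bar z$.*

*Proof.* We first show by induction that each stage leaves $x$ sorted on $B\cup T$. When the stage begins, $x$ is sorted on $B$ (by the previous stage or the initial sort) and on the untouched set $T$. If $x_p\le x_{p+1}$, there is nothing to do.

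Otherwise, $x_j\le t\le x_i$ holds each time $t$ is computed. It holds for the initial pair. When the window grows, the old mean and the added entries all lie between the new $x_j$ and the new $x_i$, so the new mean does too. On exit we also have $x_{i-1}\le t$ if $i>1$, and $t\le x_{j+1}$ if $j<r$. The effect of the stage is therefore

$$x_l\leftarrow\min(x_l,t)\quad(l\in B),\qquad x_l\leftarrow\max(x_l,t)\quad(l\in T). \tag{5}$$

This leaves $B\cup T$ sorted. Hence $\bar z$ is sorted, and so it is feasible.

Now let $v$ be the vector subtracted from $x$ by a stage that has a window. It is balanced and vanishes outside the window, since the stage replaces the window's entries by their mean. We make two observations.

- *For every $y\in C$, $v^Ty\le0$.* By (5), $v\ge0$ on $B$ and $v\le0$ on $T$. Choose $c$ with $\max_B y\le c\le\min_T y$. Then $v^Ty=\sum_l v_l(y_l-c)$, and no term is positive.
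- *We have $v^T\bar z=0$.* The stage makes $x$ constant on its window. The window lies in the set $B$ of every later stage, and (5) preserves ties in $B$. So $\bar z$ is constant on the window too.

Since $z-\bar z$ is the sum of these vectors $v$, it is balanced and satisfies (4). Finally, (4) gives $\|z-y\|^2\ge\|z-\bar z\|^2+\|\bar z-y\|^2$. □

We can now prove the main theorem of [6], together with a rate.

**Theorem 1.** *For every QPOC problem as defined in Section 3 and every feasible start, the iterates of* solve_QPOC *converge to an optimal solution $x^*$. Moreover,*

$$\mu\|x^N-x^*\|^2\;\le\; f(x^N)-f(x^*)\;\le\;\Big(1-\frac{\mu}{2L}\Big)^{N}\big(f(x^0)-f(x^*)\big).$$

*Proof.* Adding a constant to all coordinates affects neither $f$ nor feasibility. We may therefore seek an optimum among the points $y\in C$ with $y-x^0$ balanced. On this closed set $f(y)\to\infty$ as $\|y\|\to\infty$, by (1) and (2), so it contains an optimum $x^*$. By Lemma 1, every $d$ is balanced and every iterate lies in the same set.

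Let $x$ be an iterate with $g\neq0$, and put $e=x^*-x$, which is balanced. By (1),

$$\frac1{2L}\le s\le\frac1\mu. \tag{6}$$

The line search does at least as well as the trial step $1/(2Ls)\in[0,1]$. So, by (2) and (1),

$$f(x^+)-f(x)\le\frac{g^Td}{2Ls}+\frac{\|d\|^2}{4Ls^2}=\frac{\|d/s+g\|^2-\|g\|^2}{4L}.$$

The trial point $x+\mu se$ lies between $x$ and $x^*$, so it is feasible. By Lemma 1 it is no closer to $x-sg$ than $x+d$ is, which means that $\|d/s+g\|\le\|\mu e+g\|$. Substituting, and using (1) and (2) again,

$$f(x^+)-f(x)\le\frac{\mu}{2L}\Big(g^Te+\frac\mu2\|e\|^2\Big)\le\frac{\mu}{2L}\big(g^Te+e^TAe\big)=\frac{\mu}{2L}\big(f(x^*)-f(x)\big).$$

Thus each iteration multiplies $f(x)-f(x^*)$ by at most $1-\mu/(2L)$. This also holds when $g=0$, since the difference is then zero.

Finally, $f$ has non-negative slope at the optimum $x^*$ in the direction of $x$. Expanding $f$ about $x^*$ gives $f(x)-f(x^*)\ge e^TAe\ge\mu\|e\|^2$. □

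### 4.1 Running time

An iteration takes $O(n^2)$ time. By Theorem 1, $\lceil(2L/\mu)\ln(1/\varepsilon)\rceil$ iterations reduce the error in $f$ to at most a fraction $\varepsilon$ of its initial value. Since the iterates converge, the stopping test on $\|x^+-x\|$ is eventually met for any positive tolerance. The proof uses $s$ only through (6), so it also covers the step $g^Tg/(2g^TAg)$, which minimizes $f$ along $-g$.

## 5 Other quadratic functions

The proof for the QPOC problem is now complete. However, the pseudocode in [6] accepts any symmetric positive semi-definite matrix $A$ and any vector $b$, so we also consider these inputs. Lemma 1 does not involve $A$ or $b$ and still applies.

### 5.1 Convergence with bounded step sizes

**Proposition 1.** *Let $A$ be symmetric and positive semi-definite, and let $x^0\in C$. Suppose that $f$ attains its minimum $f^*$ on $C$, and that the step sizes $s$, however chosen, stay in an interval $[\sigma,S]\subset(0,\infty)$. Then the iterates converge to an optimal solution. Both hypotheses hold for* solve_QPOC *whenever $b$ is in the range of $A$.*

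*Proof.* Choose $\Lambda\ge1/(2\sigma)$ at least as large as every eigenvalue of $A$, and put $\delta=-g^Td$. For $y\in C$, (4) and (2) give

$$d^T(x+d-y)\le s\,g^T(y-x-d)\le s\big(f(y)-f(x)+\delta\big). \tag{7}$$

Taking $y=x$ shows that $\|d\|^2\le s\delta$. The line search gives $\alpha=\min\{1,\delta/(2d^TAd)\}$, where we take $\alpha=1$ if $d^TAd=0$. Hence

$$\alpha s\ge\frac1{2\Lambda}\qquad\text{and}\qquad f(x)-f(x^+)\ge\frac{\alpha\delta}2 .$$

For any optimal $y$, these bounds and (7) yield

$$\|x^+-y\|^2-\|x-y\|^2\le2\alpha\,d^T(x+d-y)\le-\frac{f(x)-f^*}{\Lambda}+4S\big(f(x)-f(x^+)\big).$$

So the non-negative quantity $E_y(x)=\|x-y\|^2+4S(f(x)-f^*)$ falls by at least $(f(x)-f^*)/\Lambda$ in each iteration. The iterates are therefore bounded and $f(x^N)\to f^*$, so they have an optimal limit point $y$. For this $y$, the sequence $E_y(x^N)$ is non-increasing and has a subsequence tending to zero. Thus $x^N\to y$.

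If $b=2Aa$, then $f(x)=\|A^{1/2}(x+a)\|^2-a^TAa$. This attains its minimum on $C$ because $A^{1/2}C$ is a polyhedral cone and hence closed. Also, $g$ lies in the range of $A$, so for $g\ne0$ the step $s$ lies between the reciprocals of the extreme positive eigenvalues of $A$. □

### 5.2 A counterexample for arbitrary linear terms

Without the range condition, the algorithm can fail even when the optimum is unique. Take two nodes on levels 1 and 2, and use the orthonormal coordinates $u=(x_1+x_2)/\sqrt2$ and $h=(x_2-x_1)/\sqrt2$. The constraint is $h\ge0$. Let $f=u^2+h$, whose only optimum is the origin.

Suppose that $u\ne0$ and $0<h\le1/2$, and put $\gamma=1+4u^2$. Then (3) gives

$$s=\frac{\gamma}{4u^2},\qquad d=(-2su,\,-h),\qquad \alpha=\frac{\gamma+h}{2s\gamma}<\frac1s<\min\{1,4u^2\},$$

so $u^+=-uh/\gamma$ and $h^+=(1-\alpha)h$. Start at $(u,h)=(1/4,1/2)$. In each iteration $|u|$ at least halves without vanishing, so the values of $\alpha$ sum to less than $1/3$. Hence $h\ge\frac12(1-\frac13)=\frac13$ throughout, and the iterates converge to a point that is not optimal.

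The matrix here is not a Laplacian, so the example does not conflict with the theorem of [6] for QPOC problems.

## 6 Conclusion and Further Work

We have proved the convergence of *solve_QPOC* on QPOC problems from one sign argument and two comparisons, obtaining a linear rate along the way. The ordering constraints enter mainly through Lemma 1, which relies on ties never being broken. Projection algorithms for general separation constraints may have to split merged blocks, and it would be interesting to find an equally direct proof for them.
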